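# The Rarity of Opaque Backbones When Random SAT Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Hemaspaandra and Narváez showed that if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, then in some easily recognized families of formulas a backbone can be named but its value cannot be efficiently computed, and in others a large backbone is guaranteed but cannot be efficiently found. They also gave conditional lower bounds on how often this happens. We give upper bounds.

Fix $k\ge3$. If polynomial-size circuits cannot refute random $k$-CNF formulas with $n\log^3n$ clauses, then the first kind of opacity affects only an $n^{-\omega(1)}$ fraction of the $k$-CNF formulas with $n$ variables and $m$ clauses. This holds for every $m$, including at the satisfiability threshold. The same bound holds for the second kind if such circuits cannot distinguish those random formulas from suitably planted satisfiable ones. One polynomial-time algorithm serves for all families.

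Conversely, if some set in $\mathrm{NP}\cap\mathrm{coNP}$ needs circuits of size $2^{\ell^{\Omega(1)}}$ at all large lengths $\ell$, then the first kind reaches a $2^{-\mathrm{polylog}\,n}$ fraction at every constant clause density up to $1.5$. For and/or formulas of arbitrary shape, we rule out inverse-polynomial frequency unconditionally.

**Key Words:** backbones, frequency of hardness, random $k$-SAT, refutation, global hypercontractivity.

## 1 Introduction

Backbones entered the study of satisfiability through the work of Monasson et al. [MZK+99] on random formulas near the threshold. The following definition is equivalent to that of Williams, Gomes, and Selman [WGS03].

**Definition 1.1.** A variable is *free* in a formula $F$ if it is true in some satisfying assignment and false in another. It is *frozen* if $F$ is satisfiable and it is not free. A *backbone* of a satisfiable formula is a set of frozen variables. Its *value* is the setting that all satisfying assignments give it.

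In $(x_1\lor x_2)\land(x_1\lor\overline{x_2})\land(x_2\lor x_3)$, for instance, $x_1$ is frozen to true and the other two variables are free.

Assuming $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, Hemaspaandra and Narváez [HN17] construct two kinds of sets $A\in\mathrm P$ of satisfiable formulas.

1. A polynomial-time function names a nonempty backbone of each member of $A$, but no such function computes its value.
2. Each member of $A$ has at least 49% of its variables frozen, but no polynomial-time function finds a backbone containing 2% of the variables.

They then ask whether the hard instances might be too rare to matter. Their Theorems 2.5 and 2.6 turn $h(L)$ unavoidable errors on inputs of length at most $L$, for a set in $\mathrm{NP}\cap\mathrm{coNP}$, into $h(L^\epsilon)$ unavoidable errors on $A$. Even for the largest $h$, this is an exponentially small share of the formulas of that length.

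We ask how large the share can be. Could opacity affect an inverse-polynomial fraction of the $k$-CNF formulas at some clause density? The threshold is the natural place to look. There, an inverse-polynomial fraction of the formulas have frozen variables that no small subformula explains (Proposition 2.7).

The answer is no, provided random SAT is hard to refute (for the first kind) or admits undetectable planting (for the second). Thus hardness assumptions, which made backbones opaque in [HN17], also make them transparent almost everywhere.

The obstacle is the requirement $A\in\mathrm P$. Suppose an efficient test vouches for a frozen variable with no local explanation, and does so with noticeable probability. We show that after a few clauses are fixed in advance, a formula passing the test can be efficiently assembled from a typical, slightly denser random formula. We then turn that ability into a refutation of the denser formula. So if refutation is hard, efficiently named frozen variables almost always have local explanations, and those explanations reveal their values.

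Section 2 proves these limits and gives a conditional example of inverse-quasipolynomial frequency. Section 3 compares the results and methods with earlier work, and Section 4 concludes. The appendix treats formulas that need not be in CNF.

## 2 Results

Section 2.1 gives two unconditional reductions. Section 2.2 derives the frequency bounds from them.

Fix $k\ge3$. Constants may depend on $k$, and $\log$ is to base 2. Let $X$ be the set of clauses consisting of an ordered $k$-tuple of literals on distinct variables among $x_1,\dots,x_n$. An *$(n,m)$-formula* is an element of $X^m$, and its assignments set all $n$ variables. Algorithms receive $n$ in unary along with the formula.

Put $\alpha=2^{k+1}$ and $\gamma=1/(4e^2\alpha)$. For $m\ge\alpha n$, the fraction of $(n,m)$-formulas that are satisfiable is at most
$$2^n(1-2^{-k})^m\le2^{-n}.\tag{1}$$

For a set $U$ of variables, $F_U$ consists of the clauses of $F$ *inside* $U$, meaning those with all their variables in $U$. Let $e(U)$ count these clauses with multiplicity. A variable $z$ is *$s$-local* in $F$ if it is not free in $F_U$ for some $U\ni z$ with $|U|\le s$.

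A *refuter for $M$ clauses* is a circuit that accepts at least half of the $(n,M)$-formulas and accepts no satisfiable one.

We use the planting model of Feldman, Perkins, and Vempala [FPV15]. A *planting rule* is a function $w:\{0,1\}^k\to[0,2^k]$ of mean 1 with $w(0^k)=0$. Write $\sigma(C)$ for the vector of truth values of the literals of $C$ under an assignment $\sigma$. A formula *planted at $\sigma$* has independent clauses, each equal to $C$ with probability $w(\sigma(C))/|X|$. It is therefore satisfied by $\sigma$.

A *$w$-distinguisher for $M$ clauses* is a circuit whose acceptance probabilities differ by at least $1/2$ between a uniform $(n,M)$-formula and one planted at a uniform $\sigma$. Refuters and distinguishers can ignore surplus clauses, so they also work for larger $M$.

### 2.1 Core Results

Throughout this subsection, $n$ is sufficiently large, $m\le\alpha n$, and $d$ is an integer with $\log n\le d\le n^{1/10}$. Set
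$$s=\lceil20d/\log n\rceil,\qquad\text{so that}\qquad20\le s\le21d/\log n.$$
The case to keep in mind is $d=O(\log n)$, where $s$ is bounded by a constant.

**Theorem 2.1.** Let $z$ be a variable. Suppose a circuit of size $S$ has the following properties.

1. It accepts only $(n,m)$-formulas in which $z$ is not free.
2. The accepted formulas in which $z$ is not $s$-local make up at least a $2^{-d}$ fraction of all $(n,m)$-formulas.

Then there is a refuter for $O(sd^2n)$ clauses of size $2^{O(sd)}S$.

**Theorem 2.2.** Fix $\beta>0$, and allow constants to depend on it. Suppose a circuit of size $S$ has the following properties.

1. It accepts only satisfiable $(n,m)$-formulas with at least $\beta n$ frozen variables.
2. It accepts at least a $2^{-d}$ fraction of all $(n,m)$-formulas.

Then for every planting rule $w$ there is a $w$-distinguisher for $O(d^2n)$ clauses of size $2^{O(d)}S$.

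Both proofs use the next lemma. It assembles a member of an arbitrary set from random material and a few fixed entries. It will be essential that the fixed entries do not depend on the random material.

**Lemma 2.3.** There is an absolute integer constant $c_0$ for which the following holds. Let $T\subseteq X^p$ have density at least $2^{-D}$, where $D\ge1$ is an integer, and let $N\ge c_0Dp$. Then there exist

- a set $J$ of at most $D$ positions,
- a tuple $a\in X^J$ that agrees with some member of $T$, and
- a list of $2^{D+2}$ maps $X^N\to X^p$, called *selectors*, each of which writes $a$ on $J$ and copies every other entry from a fixed location of its input,

such that for at least a quarter of all $G\in X^N$, some selector maps $G$ into $T$.

*Proof.* We use the level-$j$ inequality of Keller, Lifshitz, and Marcus [KLM23, Theorem 1.5, with $r=2$]:

> There is an absolute constant $C$ with the following property. Let $\varphi$ be a $\{0,1\}$-valued function of mean $\mu>0$ on a finite power of a finite probability space. Suppose that, for every $i$, fixing any $i$ coordinates to any values leaves mean at most $2^i\mu$. Then for $1\le j\le\frac14\ln(1/\mu)$,
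> $$\|\varphi^{=j}\|_2^2\le\mu^2\big(C\ln(1/\mu)/j\big)^j,$$
> where $\varphi^{=j}$ is the degree-$j$ part of the Efron–Stein decomposition.

Choose $(J,a)$ to maximize $2^{-|J|}\Pr[y\in T\mid y_J=a]$. Let $\varphi$ be the indicator of $T$ under this restriction, and let $\mu$ be its mean. Comparison with $J=\emptyset$ gives $2^{-|J|}\mu\ge2^{-D}$. Hence $|J|\le D$ and $\mu\ge2^{-D}$.

By maximality, $\varphi$ meets the hypothesis of the inequality. For $j>\frac14\ln(1/\mu)$ we have instead $\|\varphi^{=j}\|_2^2\le\mu\le\mu^2e^{4j}$. So, with $C'=\max(C,e^4)$,
$$\|\varphi^{=j}\|_2^2\le\mu^2(C'D)^j\qquad\text{for all }j\ge1.$$

Put $c_0=\lceil9C'\rceil$ and $\Delta=c_0D$. Give each position outside $J$ its own block of $\Delta$ locations in $G$. A random selector picks one location uniformly from each block. Let $Z(G)$ be the probability that it maps $G$ into $T$. For uniform $G$ we have $\mathbb EZ=\mu$.

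Now apply two independent random selectors to the same uniform $G$. Independently at each position outside $J$, they copy the same entry with probability $1/\Delta$, and otherwise they copy independent entries. So $\mathbb EZ^2$ is the noise stability of $\varphi$ at correlation $1/\Delta$, and
$$\operatorname{Var}Z=\sum_{j\ge1}\Delta^{-j}\|\varphi^{=j}\|_2^2\le\mu^2\sum_{j\ge1}9^{-j}=\mu^2/8.$$

By Chebyshev's inequality, $Z\ge\mu/2$ with probability at least $1/2$. In that event, one of $2^{D+2}$ independent random selectors succeeds with probability at least $1-e^{-2}>1/2$. By averaging, some fixed list succeeds on at least a quarter of all $G$. ∎

For Theorem 2.1 we must also keep the fixed clauses from freezing $z$. Call an $(n,m)$-formula *sparse* if every variable occurs in at most $4d$ clauses, and $e(U)\le|U|-2$ whenever $s<|U|\le\gamma n$.

**Lemma 2.4.**

1. All but a $2^{-2d}$ fraction of the $(n,m)$-formulas are sparse.
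2. For each sparse $F$ and each variable $z$, there is a set $U\ni z$ with $|U|\le s$ and the following property. Let $H$ be any collection of clauses of $F$, none inside $U$, with $|U\cup\mathrm{var}(H)|\le\gamma n$. Then one can choose distinct variables outside $U$, one from each clause of $H$.

*Proof.* The probability that some variable occurs in at least $4d$ clauses is at most
$$n\binom m{4d}(k/n)^{4d}\le n\Big(\frac{ek\alpha}{4d}\Big)^{4d}\le2^{-3d}.$$
For $u>s$, the probability that some set of $u$ variables has at least $u-1$ clauses inside it is at most
$$\binom nu\binom m{u-1}(u/n)^{3(u-1)}\le n\,(2e^2\alpha u/n)^{u-1}.$$
The base is at most $n^{-1/3}$ for $u\le\sqrt n$, and at most $1/2$ for $u\le\gamma n$. Summing over $s<u\le\gamma n$ gives at most $n^2(n^{-s/3}+2^{1-\sqrt n})\le2^{-3d}$. This proves part 1.

For part 2, choose $U$ to maximize $e(U)-|U|$ among the sets of size at most $\gamma n$ that contain $z$. The set $\{z\}$ achieves $-1$, so sparseness forces $|U|\le s$.

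For $H'\subseteq H$, let $W=\mathrm{var}(H')\setminus U$. Then $e(U\cup W)\ge e(U)+|H'|$, so maximality gives $|W|\ge|H'|$. Hall's theorem supplies the required variables. ∎

*Proof of Theorems 2.1 and 2.2.* In each case we fix a few clauses and a partial assignment $\tau$. We build a test that random formulas often pass, but that formulas with suitable solutions extending $\tau$ never pass. We then remove the dependence on $\tau$ by trying all sign changes on its domain. We begin with Theorem 2.1.

**Fixing the surroundings of $z$.** The sparse accepted formulas in which $z$ is not $s$-local have density at least $2^{-d-1}$. Assign to each a set $U$ from Lemma 2.4. There are at most $n^s\le2^{21d}$ possible sets. So one set $U$ is shared by a subfamily $T_1$ of density at least $2^{-22d-1}$.

Partition $X^m$ into cells by recording the set $I$ of positions whose clauses meet $U$, together with the clauses in those positions. In some cell, $T_1$ has relative density at least $2^{-22d-1}$. Fix that cell. It contains a sparse formula, so $|I|\le4sd$.

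A uniform filling of the positions outside $I$ avoids $U$ with probability at least
$$(1-ks/n)^{\alpha n}\ge e^{-2k\alpha s}\ge2^{-d}.$$
Conditioned on avoiding $U$, it gives a uniform member of the cell. Hence the set $T$ of fillings that give a member of $T_1$ in this cell has density at least $2^{-24d}$. Apply Lemma 2.3 to $T$, with $D=24d$ and $N=c_0D\alpha n$.

Let $K$ consist of the clauses now fixed, at the positions $I\cup J$. There are at most $4sd+24d\le6sd$ of them, and they all belong to a single formula $F^*\in T_1$ in the cell. The clauses of $K$ inside $U$ are exactly those of $F^*_U$. Since $z$ is not $s$-local in $F^*$, it is free in $F^*_U$.

As $s+6ksd\le\gamma n$, Lemma 2.4 gives distinct representatives outside $U$ for the other clauses of $K$. Let $Y$ be the set of representatives. Let $\tau$ set each so as to satisfy the clause it represents.

**The test.** Say that $G\in X^N$ *passes* if, for some selector, all clauses copied from $G$ avoid $U$ and the given circuit accepts the assembled $(n,m)$-formula. A uniform $G$ passes with probability at least $1/4$.

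**No formula with a solution extending $\tau$ passes.** Let $\sigma$ be such a solution of $G$. Consider a formula assembled from $K$ and clauses of $G$ that avoid $U$. Overwrite $\sigma$ on $U$ with any solution of $F^*_U$.

The result satisfies the clauses of $K$ inside $U$ by construction. It satisfies the other clauses of $K$ through $Y$. It satisfies the copied clauses because none of their variables changed. We can give $z$ either value in this way, so $z$ is free and the circuit rejects.

**The refuter.** Split the input into $3(|Y|+1)$ batches of $N$ clauses. Accept if, for every $W\subseteq Y$, some batch passes after the variables of $W$ are negated in it.

If the input is satisfiable, one choice of $W$ turns a solution into an extension of $\tau$. For that choice no batch passes, so we reject. If the input is uniform, it stays uniform under each $W$, and we reject with probability at most
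$$2^{|Y|}(3/4)^{3(|Y|+1)}\le1/2.$$
The refuter uses $O(sd^2n)$ clauses and has size $2^{O(sd)}S$. This proves Theorem 2.1.

In Theorem 2.2 no frozen variable is named, so freeing one variable is not enough. We use several planted solutions to free most of the variables at once.

**The test for large backbones.** Apply Lemma 2.3 to the set of accepted formulas, with $D=d$ and $N=c_0d\alpha n$. The fixed clauses belong to a satisfiable formula. Let $Y$ now be their set of variables, so $|Y|\le kd$, and let $\tau$ be an assignment to $Y$ that satisfies them.

Say that $G$ passes if some selector produces an accepted formula. Again a uniform $G$ passes with probability at least $1/4$.

Fix a positive integer $t$ with $2^{2-t}<\beta$. Draw independent uniform extensions $\sigma_1,\dots,\sigma_t$ of $\tau$. Call them *balanced* if each pattern in $\{0,1\}^t$ equals $(\sigma_1(x),\dots,\sigma_t(x))$ for between $2^{-t-1}n$ and $2^{-t+1}n$ variables $x$. Since $|Y|=o(n)$, they are balanced with probability $1-o(1)$.

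Balanced assignments are unanimous on fewer than $\beta n$ variables. If they all satisfy $G$, then they all satisfy every assembled formula, so $G$ does not pass.

**From many planted solutions to one.** For $0\le j\le t$, define
$$w_j(C)=\prod_{i\le j}w(\sigma_i(C)).$$
Suppose the assignments are balanced and $C$ is uniform. The values of its literals under the assignments form a $k\times t$ matrix. Choosing the variables of $C$ one at a time shows that each possible matrix has probability at least $(2^{-t-2})^k$. This is $4^{-k}$ times its probability under the uniform distribution on matrices. Since $w$ has mean 1,
$$\mathbb E_C\,w_j(C)\ge4^{-k}\qquad(0\le j\le t).\tag{2}$$

To sample the distribution $\mathcal H_j$, draw the assignments, and then draw $N$ independent clauses with probabilities proportional to $w_j$. Use an arbitrary default if $w_j$ vanishes identically.

The distribution $\mathcal H_0$ is uniform, while a sample of $\mathcal H_t$ passes with probability $o(1)$. So for some $j$, the passing probability drops by at least $1/(5t)$ from $\mathcal H_{j-1}$ to $\mathcal H_j$.

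Consider the following procedure on $N'=2^{k(t+2)+1}N$ clauses. Draw $\sigma_1,\dots,\sigma_{j-1}$. Keep each input clause $C$ independently with probability $2^{-k(j-1)}w_{j-1}(C)$. Accept if at least $N$ clauses are kept and the first $N$ of them pass.

On uniform input, the kept clauses are independent with probabilities proportional to $w_{j-1}$. On input planted at $\sigma_j$, they are independent with probabilities proportional to $w_j$. In both cases, (2) shows that for balanced assignments each clause is kept with probability at least $2^{-k(t+2)}$. So enough clauses are kept with probability $1-o(1)$.

The procedure therefore accepts uniform inputs more often, by at least $\theta=1/(6t)$, than inputs planted at a uniform extension of $\tau$. Fix its random choices so as to preserve this gap. Each decision to keep a clause is then a fixed function of at most $kt$ truth values, so real-valued weights cause no difficulty. We obtain a circuit $E$ of size $2^{O(d)}S$. Let $p_0$ be its acceptance probability on uniform input.

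**The distinguisher.** Split the input into $b$ batches of $N'$ clauses. In each batch, negate an independent uniform subset of the variables outside $Y$. Then, for each $W\subseteq Y$, also negate $W$ and run $E$ on every batch. Answer "planted" if, for some $W$, the fraction of accepted batches is below $p_0-\theta/2$.

On uniform input, Hoeffding's inequality bounds the probability of this answer by $2^{kd}e^{-b\theta^2/2}$. This is at most $1/4$ for a suitable $b=O(d)$.

On input planted at any fixed $\sigma$, one choice of $W$ turns $\sigma|_Y$ into $\tau$. For that choice, the batches are independent, and each is planted at a uniform extension of $\tau$. So we answer "planted" with probability at least $3/4$.

Fixing the random negations by averaging gives a distinguisher for $bN'=O(d^2n)$ clauses of size $2^{O(d)}S$. ∎

The proof of Theorem 2.1 also applies to circuits that accept only unsatisfiable formulas. Replace "$z$ is not $s$-local" by "$F_U$ is satisfiable whenever $|U|\le s$," and use one solution of $F^*_U$ instead of two. Thus refuting an $n^{-a}$ fraction of the $(n,m)$-formulas, beyond those with a contradiction on $O(a)$ variables, suffices to refute half of the formulas with $O(n\log^2n)$ clauses. Here $a\ge1$ is any constant.

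### 2.2 Frequency of Hardness

We use two hypotheses, each for our fixed $k$.

**(R)** For every polynomial $q$ and all large $n$, there is no refuter for $\lceil n\log^3n\rceil$ clauses of size at most $q(n)$.

**(Q)** There are planting rules $w_n$ such that, for every polynomial $q$ and all large $n$, there is no $w_n$-distinguisher for $\lceil n\log^3n\rceil$ clauses of size at most $q(n)$.

Let (R⁺) and (Q⁺) be the corresponding statements for size $2^{\log^an}$ and $\lceil n\log^an\rceil$ clauses, for every constant $a$.

The two parts of the next theorem limit improvements to Theorems 2.5 and 2.6 of [HN17], respectively.

**Theorem 2.5.** There is a polynomial-time algorithm $g$ that, given a satisfiable $k$-CNF formula, reports some frozen variables with their correct values, and that has the following properties. Let $A\in\mathrm P$ be any set of satisfiable $k$-CNF formulas.

1. Assume (R). Let $f$ be a polynomial-time function such that $f(F)$ is a backbone of $F$ for each $F\in A$. Then the members of $A$ on which $g$ misses a variable of $f(F)$ make up an $n^{-\omega(1)}$ fraction of the $(n,m)$-formulas.
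2. Assume (Q). Suppose that, for some fixed $\eta>0$, at least an $\eta$ fraction of the variables occurring in each $F\in A$ are frozen. Then the members of $A$ on which $g$ misses any frozen variable make up an $n^{-\omega(1)}$ fraction of the $(n,m)$-formulas.

Both bounds are uniform in $m$. Under (R⁺) and (Q⁺), respectively, they improve to $2^{-\Omega(\log^2n/\log\log n)}$.

Under a stronger assumption than that of [HN17], inverse-quasipolynomial frequency does occur.

**Theorem 2.6.** Suppose that, for some $\delta>0$, a set $B\in\mathrm{NP}\cap\mathrm{coNP}$ requires circuits of size $2^{\ell^\delta}$ at all large input lengths $\ell$. Then there are a constant $a$ and a set $A\in\mathrm P$ of satisfiable $k$-CNF formulas such that:

1. $\{x_1\}$ is a backbone of every member of $A$.
2. For every polynomial-time algorithm, all large $n$, and all $m$ with $\log^an\le m\le1.5n$, the members of $A$ on which it fails to compute the value of $x_1$ make up at least a $2^{-\log^an}$ fraction of the $(n,m)$-formulas.

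The algorithm $g$ examines only small subformulas. Its success depends on the efficiency of the guarantee, as the following observation shows.

**Proposition 2.7.** For all large $n$ there is an $m$ such that an $\Omega(1/n)$ fraction of the $(n,m)$-formulas have a frozen variable but no $\sqrt n$-local variable.

Before giving the proofs, we explain how strong the hypotheses are and what Theorem 2.5 covers.

Hypothesis (R) strengthens Feige's hypothesis [Fei02], which concerns uniform algorithms for 3-CNF formulas of constant density. We assume hardness against circuits, at polylogarithmic density, for all large $n$. This is far below the roughly $n^{k/2}$ clauses used by the standard polynomial-time refutation algorithms [AOW15]. Sum-of-squares lower bounds support the hypothesis [KMOW17].

Hypothesis (Q) implies (R), since a refuter is a distinguisher. It asks only that some rule hide a solution. One candidate mixes the uniform distribution on odd-weight patterns with an $n^{-1/10}$ share of the uniform distribution on nonconstant patterns. Lower bounds against statistical algorithms for planted SAT appear in [FPV15]. The formal conjecture in that paper permits unsatisfied clauses, so it is not the same as (Q).

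Finally, our fractions are taken among all $(n,m)$-formulas, rather than within $A$. A family may still be hard on a large part of its members. Under the relevant hypothesis, Theorem 2.5 says that such a family must itself be negligible.

*Proof of Theorem 2.5.* Put $s_0=\lfloor\log n/\log\log n\rfloor$. If some variable occurs in more than $\log^2n$ clauses, $g$ reports nothing. Otherwise, join two variables when they share a clause. For each variable $z$, list the connected sets $U\ni z$ of size at most $s_0$, and solve each $F_U$ by exhaustive search. If some $F_U$ forces a value on $z$, report it.

Each such set is the vertex set of a walk from $z$ of length at most $2s_0$. There are at most $(k\log^2n+1)^{2s_0}=n^{O(1)}$ such walks, so $g$ runs in polynomial time. Its reports on satisfiable formulas are correct.

By (1), we may assume $m\le\alpha n$. Take an integer $d$ with
$$\log n\le d\le\frac{\log^2n}{25\log\log n}.$$
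Then $s\le s_0$ and $4d\le\log^2n$. On a sparse satisfiable formula, $g$ reports every $s$-local variable. Indeed, if $F_U$ forces $z$, then so does its component containing $z$, because the other components are satisfiable and use different variables.

Under (R) or (Q), choose $d=\lceil a\log n\rceil$ for an arbitrary constant $a\ge2$. The circuits produced by Theorems 2.1 and 2.2 from polynomial-size circuits then have polynomial size and use $O(n\log^2n)$ clauses. The respective hypothesis excludes them. Under (R⁺) or (Q⁺), choose the largest allowed $d$, and they are again excluded.

For part 1, apply Theorem 2.1, for each $z$, to the circuit testing "$F\in A$ and $z\in f(F)$." Summing over $z$ and adding the nonsparse formulas, the exceptional fraction is at most $n2^{-d}+2^{-2d}$.

For part 2, first consider the members of $A$ in which at least $\gamma n/2$ variables occur. Theorem 2.2, with $\beta=\eta\gamma/2$, bounds their density by $2^{-d}$.

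Now let $F\in A$ be sparse, with fewer than $\gamma n/2$ occurring variables, and let $z$ be frozen. Take $U$ from Lemma 2.4. The lemma applies to the collection of all clauses not inside $U$, so every solution of $F_U$ on $U$ extends to a solution of $F$. Hence $z$ is $s$-local, and $g$ reports it. The exceptional fraction is at most $2^{-d}+2^{-2d}$.

Our choices of $d$ give the stated bounds. ∎

*Proof of Theorem 2.6.* We may assume that $1/\delta$ is an integer. For a string $y$, start with the formula of [HN17],
$$(x_1\land\phi_y)\lor(\overline{x_1}\land\psi_y),$$
where $\phi_y$ and $\psi_y$ are Cook–Levin formulas, not involving $x_1$, for $y\in B$ and $y\notin B$. It is satisfiable, and $x_1$ is frozen to the truth value of "$y\in B$."

Convert it to $k$-CNF using gate variables, lengthening short clauses with all sign patterns of dummy variables. Prefix it with $|y|$ clauses on disjoint fresh variables, whose first signs spell out $y$. After repeating a clause if necessary, we have a polynomial-time computable formula $H_y$ with exactly $u$ clauses, on variables among $x_1,\dots,x_u$. Here $u$ is a fixed polynomial in $|y|$.

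Given $n$, put $\ell=\lceil\log n\rceil^{2/\delta}$ and use strings $y$ of length $\ell$. Then $u$ is polylogarithmic in $n$.

Call a list of $m-u$ clauses a *filler* if it avoids $x_1,\dots,x_u$ and the pure literal rule satisfies it using only the first three literals of each clause. Let $A$ consist of the $(n,m)$-formulas made of some $H_y$ followed by a filler. Since $y$ can be read off the formula, $A\in\mathrm P$. Every member is satisfiable and has $x_1$ frozen.

The pure literal rule solves a random 3-CNF formula of density at most $1.6$ with probability $1-o(1)$ [BFU93]. So for $u\le m\le1.5n$, the members of $A$ that start with any given $H_y$ have density at least
$$\lambda=\tfrac12(2n)^{-ku}(1-ku/n)^{1.5n}=2^{-O(u\log n)}.$$

Suppose a polynomial-time algorithm fails on a subset of $A$ of density less than $\lambda/3$. Then, for every $y$, it is correct for more than two thirds of the fillers. By Hoeffding's inequality and a union bound, some list of $O(\ell)$ fillers gives the correct majority answer for all $y\in\{0,1\}^\ell$ at once.

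Hardwiring that list gives a circuit of size $n^{O(1)}$ for $B$ at length $\ell$. For large $n$ this contradicts the lower bound $2^{\ell^\delta}\ge2^{\log^2n}$. Any sufficiently large constant $a$ now gives the theorem. ∎

*Proof of Proposition 2.7.* Draw $\alpha n$ uniform clauses. By (1), they are unsatisfiable with probability $1-o(1)$. In that case, take the longest satisfiable prefix. The next clause is false under all solutions of the prefix, so its variables are frozen in the prefix.

The probability that some nonempty $U$ with $|U|\le\sqrt n$ has $e(U)\ge|U|$ in the full list is at most
$$\sum_{1\le u\le\sqrt n}\binom nu\binom{\alpha n}u(u/n)^{3u}\le\sum_{1\le u\le\sqrt n}(e^2\alpha u/n)^u=o(1).$$
Outside this event, any $j\ge1$ clauses inside a set $U$ of size at most $\sqrt n$ involve at least $j+1$ variables. By Hall's theorem, $F_U$ can then be satisfied without using any one prescribed variable. So no variable of any prefix is $\sqrt n$-local. Averaging over the at most $\alpha n$ prefix lengths completes the proof. ∎

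## 3 Related Work

The closest work is [HN17], which supplies both our question and the formula at the center of Theorem 2.6. Its method descends from Borodin and Demers [BD76], and its transfer of error frequency from Hemaspaandra, Hemaspaandra, and Menton [HHM13]. A follow-up [HN19] studies related decision problems under $\mathrm P\ne\mathrm{NP}$. These papers prove hardness. We know of no earlier bound of the kind in Theorem 2.5, which limits the frequency of opacity for all efficiently recognizable families. Theorem 2.6 adds only padding and a standard majority argument to the construction of [HN17]. Its purpose is to show that the quasipolynomial scale is the right one.

Local backbones were studied by de Haan, Kanj, and Szeider [dHKS13], who measure a forcing subformula by its number of clauses. Our algorithm $g$ is a version of their search in formulas with bounded occurrences. What is new is that, under (R), this search almost always accounts for every frozen variable that an efficient method can vouch for.

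Hsieh, Mohanty, and Xu [HMX22] ask what can be efficiently certified about the solutions of a random formula, and they derive some limits from the hardness of refutation. Their certificates concern counts, clusters, and balance, and must succeed with high probability. Ours may succeed very rarely. Amplification from small success probabilities has been studied for planted clique by Hirahara and Shimizu [HS24] and by Nagda and Raghavendra [NR25].

The division between local and global causes comes from the sharp-threshold work of Friedgut and Bourgain [Fri99]. The analytic content of Lemma 2.3 is the inequality of [KLM23], which sharpens the global hypercontractivity of Keevash, Lifshitz, Long, and Minzer [KLLM24]. Choosing a maximizing restriction is standard in that literature. The lemma is also a relative of the spread lemma of Alweiss, Lovett, Wu, and Zhang [ALWZ21]. We need many completions, rather than just one, so that a short list of selectors will find one.

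The sparseness and Hall arguments are of a kind familiar in proof complexity since Chvátal and Szemerédi [CS88]. Planting more than one solution appears in Achlioptas, Jia, and Moore [AJM05]. The appendix draws on the idea of counting repeated variables in a subcritical part of a random tree, as in Kozik [Koz08] and Genitrini and Mailler [GM15].

## 4 Conclusions

Under (R) and (Q), respectively, neither frequency theorem of Hemaspaandra and Narváez can be improved to an inverse-polynomial fraction of the $k$-CNF formulas, at any density. Under (R⁺) and the hypothesis of Theorem 2.6, the best attainable frequency for backbone values, at constant densities up to $1.5$, lies between
$$2^{-(\log n)^{O(1)}}\qquad\text{and}\qquad2^{-\Omega(\log^2n/\log\log n)}.$$

We have not determined the exact power of $\log n$, or whether (R) alone suffices for large backbones. Our CNF results also leave open the case of a family that promises just one frozen variable without naming it.

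## Appendix: Formulas of Arbitrary Shape

The formulas of [HN17] need not be in CNF. Here we consider ordered binary trees with $\land$ or $\lor$ at each internal node and a literal at each leaf. For these, no hypothesis and no guarantee are needed.

**Theorem A.1.** For every $a>0$ there is a polynomial-time algorithm with the following property. For all large $\ell$ and every $v\ge1$, it decides satisfiability and finds all frozen variables and their values on all but an $\ell^{-a}$ fraction of the formulas with $\ell$ leaves over $x_1,\dots,x_v$. On the remaining formulas it gives up.

*Proof.* Put $r=\lceil(a+4)\log\ell\rceil$, and let $C$ be a large constant. If at most $Cr$ variables occur, use exhaustive search. We may therefore assume $v>Cr$. For each occurring variable $z$, explore the formula as follows.

Initially the whole tree is active. A step removes an active subtree and reveals its root. If the root is internal, the step also reveals its left child. The unrevealed subtrees hanging from these nodes become active, with one exception: if the root is $\lor$ and its left child is a leaf, the right subtree is *parked* behind that leaf.

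A revealed leaf is a *repeat* if its variable is $z$ or has been revealed before. At a repeat, activate all subtrees parked behind leaves with that variable. There are at most two, belonging to the first and the current occurrence. Give up at the $r$th repeat.

**Correctness.** Suppose the exploration runs out of active subtrees. Replace by true every parked subtree, and every revealed leaf whose variable is not $z$ and was revealed only once. The resulting formula $F'$ has at most $r$ variables. By monotonicity, each solution of $F$ satisfies $F'$.

Conversely, extend a solution of $F'$ by making the replaced leaves true. Each parked subtree then has a true sibling under an $\lor$, so its value is irrelevant and $F$ is satisfied. Exhaustive search on $F'$ therefore determines which values $z$ can take in solutions of $F$.

**The probability of giving up.** Generate a tree by making each node a uniform literal with probability $1/2$, and each connective with probability $1/4$. It has $\ell$ leaves with probability
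$$\frac1\ell\binom{2\ell-2}{\ell-1}2^{-(2\ell-1)}\ge\frac1{4\ell^2},$$
and conditioned on that event it is uniform. We analyze the unconditioned tree for a fixed $z$.

Let $\xi_i$ count the subtrees activated at step $i$, excluding those released by repeats. These counts are independent, and we extend them by independent copies if the exploration stops. They equal $0$, $1$, and $3$ with probabilities $5/8$, $1/8$, and $1/4$, so their mean is $7/8$.

Put $\lambda=(v/r)^{1/4}$ and $t=\lceil\lambda r\rceil$. Taking $C$ large makes $\lambda$ exceed any constant we need. Each step reveals at most one leaf. So the probability of $r$ repeats within $t$ steps is at most
$$\binom tr(t/v)^r\le(4e/\lambda^2)^r\le\lambda^{-r}.$$
If the exploration is still running after $t$ steps, then
$$\sum_{i\le t}(\xi_i-1)\ge-2r\ge-t/16.$$
By Hoeffding's inequality, this has probability at most $e^{-t/1152}\le\lambda^{-r}$.

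Sum over the $v=r\lambda^4$ choices of $z$, and condition on having $\ell$ leaves. The probability of giving up is at most $8\ell^2r\lambda^{4-r}$, which is at most $\ell^{-a}$ for large $\ell$. ∎
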